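# The Harnack inequality on the whole space for jump diffusions with rough kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonnegative solutions of equations governed by the generator of a controlled jump diffusion in $\mathbb R^d$. The diffusion matrix is bounded and uniformly elliptic, with no regularity. The Lévy kernel is uniformly integrable, but may be infinite, singular, and dependent on time, state, and control. The local Harnack inequality is false for such operators.

We prove that the parabolic Harnack inequality nevertheless holds for bounded solutions on the whole space. We assume that the lower order coefficients are bounded, and that the large jumps from nearby states are comparable in a coarse sense. This covers all kernels of bounded range. It also covers all fixed Lévy measures and all uniformly Lipschitz jump coefficients, for which the inequality takes Moser's classical form.

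For kernels of bounded range, the lower order coefficients may grow subexponentially, and the solution may grow at a small doubly exponential rate. Examples show that the exponent in the tail hypothesis ($d\ge2$) and the doubly exponential order of growth ($d\ge3$) cannot be improved. We give applications to transition probabilities, mean hitting times, and principal eigenfunctions.

## 1. Introduction

Much of the ergodic theory of nondegenerate diffusions rests on the Harnack inequality. It makes transition probabilities from different points comparable. It is behind Has'minskiĭ's theorem that positive recurrence implies locally bounded mean hitting times [12]. It also supplies the compactness needed to construct value functions and principal eigenfunctions on $\mathbb R^d$.

Arapostathis, Caffarelli, Pang, and Zheng [2] studied ergodic control of jump diffusions that arise as limits of queueing networks with service interruptions. The Lévy measures of these models are singular. They observed that the Harnack inequality for solutions in a ball fails already for the operator $\Delta u+u(\cdot+\tilde x)-u$. In this and subsequent work [1, 3], its place is taken by Lyapunov functions or by restrictions on the kernel.

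The functions to which one wishes to apply the inequality, however, solve their equations on all of $\mathbb R^d$. We show that for such functions the inequality is true in wide generality, even in its stronger, parabolic form. We consider the operators

$$
\begin{aligned}
\mathcal A_zu(t,x):={}&a^{ij}\partial_{ij}u+b^i\partial_iu+cu\\
&+\int_{\mathbb R^d}\bigl(u(t,x+y)-u(t,x)-\mathbb 1_{\{|y|\le1\}}\langle y,\nabla u(t,x)\rangle\bigr)\,\nu_{t,x,z}(dy).
\end{aligned}\tag{1.1}
$$

Here $z$ ranges over an arbitrary set $\mathcal Z$, and $a,b,c$ are functions of $(t,x,z)$. We study nonnegative viscosity solutions of

$$
\inf_{z\in\mathcal Z}\mathcal A_zu\;\le\;\partial_tu\;\le\;\sup_{z\in\mathcal Z}\mathcal A_zu\qquad\text{in }(0,T]\times\mathbb R^d. \tag{1.2}
$$

This includes linear, Bellman, and Isaacs equations. The following is in force throughout.

**Assumption 1.1.** There are a constant $\Lambda\ge1$ and a function $\omega\colon(0,1]\to[0,\Lambda]$ with $\omega(0+)=0$ such that the following hold.

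- (a) The matrix $a$ is symmetric, and $\Lambda^{-1}I\le a\le\Lambda I$.
- (b) $\int(1\wedge|y|^2)\,\nu_{t,x,z}(dy)\le\Lambda$ and $\int_{|y|\le\rho}|y|^2\,\nu_{t,x,z}(dy)\le\omega(\rho)$.
- (c) The coefficients $b$ and $c$ are locally bounded in $x$, uniformly in $(t,z)$.

The main theorem uses two more hypotheses.

**(H1)** $|b|+|c|\le\Lambda$.

**(H2)** There exists $\beta>2$ such that, for every continuous $h\ge0$, the function $h^\sharp(y):=\inf_{y'}h(y')\exp(|y-y'|^\beta)$ satisfies

$$
\int_{|y|>1}h^\sharp\,d\nu_{t,x,z}\;\le\;\Lambda\Bigl(h(0)+\int_{|y|>1}h\,d\nu_{t',x',z'}\Bigr)
$$

for all $t,t',z,z'$ and $|x-x'|<1$.

Hypothesis (H2) says that a large jump from $x$ can be matched by a jump from $x'$, or by no jump, with an error that has light tails. It does not see the fine structure of the measures.

**Example 1.2.** After enlarging $\Lambda$, (H2) holds for the following kernels and for their sums.

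(i) Any kernel for which $\int_{|y|>1}\exp(|y|^\beta)\,\nu_{t,x,z}(dy)$ is bounded, and in particular any kernel of bounded range. Indeed, $h^\sharp(y)\le h(0)\exp(|y|^\beta)$.

(ii) Any kernel of the form

$$
\nu_{t,x,z}(A)=\int\mathbb 1_{A\setminus\{0\}}\bigl(g(t,x,z,\xi)\bigr)\,j(t,x,z,\xi)\,\Pi(d\xi),\qquad\Lambda^{-1}\le j\le\Lambda, \tag{1.3}
$$

such that $g=g(t,x,z,\xi)$ and $g'=g(t',x',z',\xi)$ differ by at most a constant $R$ when $|x-x'|<1$. Indeed, $h^\sharp(g)\le\exp(R^\beta)h(g')$ if $|g'|>1$, and $h^\sharp(g)\le\exp((R+1)^\beta)h(0)$ otherwise. No moments are required of the large jumps.

We single out a special case of (ii), which contains every fixed Lévy measure.

**(H3)** The kernel has the form (1.3) with $g=g(x,\xi)$, and $|g(x,\xi)-g(x',\xi)|\le\Lambda|x-x'|$.

Our main result, Theorem 3.2, asserts that under (H1) and (H2) every bounded nonnegative solution of (1.2) satisfies

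$$
\sup_{B_R}u(t,\cdot)\;\le\;C\,\inf_{B_R}u(s,\cdot),\qquad0<t<s\le T.
$$

The constant does not depend on $u$ or on its bound, and there is no tail term. Under (H1) and (H3) we obtain the inequality in the form that Moser [19] gave for local equations:

$$
u(t,x)\;\le\;u(s,y)\,\exp\Bigl(C\Bigl(1+\frac{s-t}{t\wedge1}+\frac{|x-y|^2}{s-t}\Bigr)\Bigr). \tag{1.4}
$$

Thus, on the whole space, the theorem of Krylov and Safonov [16] survives the addition of an arbitrary Lévy generator.

We next review earlier work. Hölder estimates do not require regularity of the kernel; see Mou [20], and Chen and Meng [7], who work under conditions like Assumption 1.1 and (H1). The local Harnack inequalities of Foondun [10] and of [7] require that the distributions of the landing point $x+y$ from nearby states $x$ dominate one another. This excludes the example in [2], whereas the condition in [7] implies (H2). For the failure of the local inequality for pure jump processes, see [4].

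Elliptic estimates for solutions in a sufficiently large domain are known for finite kernels with locally compact support and locally Lipschitz $a$. They require translation invariance or a suitable density [2, Theorem 3.7], or a suitable density, $d=1$, or inward pointing jumps [1, Theorems 2.1 and 2.2].

For semigroups of Lévy-driven equations, Wang's inequality compares $(P_tf)^p$ with $P_t(f^p)$ for $p>1$ [22]. Inequalities without a power have been obtained from estimates of the heat kernel, notably for the fractional Laplacian [17, 23]. In the kinetic setting, Loher [18] obtains a Harnack inequality by requiring that the equation hold for all velocities.

Our proof compares $u$ with its minimum $m$ over unit balls. The function $m$ satisfies a Harnack inequality for any kernel, and under (H2) its nonlocal tail is controlled by its own later values. A local argument bounds $u$ by $S^{1-\theta}m^\theta$, where $S$ bounds $u$ and its tail. Hence a bound $u\le Km$ that is valid *everywhere* improves to $u\le CK^{1-\theta}m$, and iteration removes the dependence on $K$.

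Section 2 contains the local estimates. In Section 3 we prove the Harnack inequalities and examine their sharpness. Section 4 gives applications to jump diffusions, including the queueing limits mentioned above. It also answers two questions on principal eigenvalues from [1] for a class of operators with arbitrary kernels of bounded range and mass.

### 1.1. Notation

We write $B_r(x)$ for the open ball of radius $r$ about $x$, and $B_r:=B_r(0)$. The Lebesgue measure of $A$ is $|A|$, and $e_1$ is the first coordinate vector. Repeated indices are summed. We fix $\zeta\in C_c^\infty(B_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{1/2}$.

A constant is *structural* if it depends only on $d$, $\Lambda$, and $\omega$. The letter $C$ denotes a constant that may change from line to line; in Section 2 it is structural. A bound on $b$ and $c$ on a subset of $\mathbb R^d$ is understood to hold for all $t$ and $z$. For a given solution $u$ we set

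$$
m_r(t,x):=\min_{\bar B_r(x)}u(t,\cdot),\qquad m:=m_1.
$$

## 2. Local estimates

Only Assumption 1.1 is used in this section.

### 2.1. Solutions

Adapting the decomposition in [2], we write $\mathcal A_z=\widetilde{\mathcal L}_z+\widetilde{\mathcal I}_z$, where

$$
\widetilde{\mathcal I}_zu(t,x):=\int_{|y|>1}u(t,x+y)\,\nu_{t,x,z}(dy).
$$

Thus $\widetilde{\mathcal L}_zu(t,x)$ depends only on the values of $u(t,\cdot)$ on $\bar B_1(x)$. Upper and lower limits at $(t,x)$ are taken over $(t',x')\to(t,x)$ with $t'\le t$, the point itself included. We use test functions as in [6].

**Definition 2.1.** Let $u\ge0$ be continuous on $(0,T]\times\mathbb R^d$, with $\widetilde{\mathcal I}_zu$ finite. Given a cylinder $Q=(t-\epsilon,t]\times B_\epsilon(x)$ and a smooth $\phi$ with $\phi(t,x)=u(t,x)$, let $\phi_u$ equal $\phi$ in $Q$ and $u$ elsewhere. We call $u$ a *solution* of (1.2) if, for all such $Q$ and $\phi$, the following hold at $(t,x)$:

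$$
\begin{aligned}
\limsup\,\sup_z\,(\partial_t-\mathcal A_z)\phi_u&\ge0\quad\text{whenever }\phi\le u\text{ in }Q,\\
\liminf\,\inf_z\,(\partial_t-\mathcal A_z)\phi_u&\le0\quad\text{whenever }\phi\ge u\text{ in }Q.
\end{aligned}
$$

Let $v$ be continuous and $f=f(t,x,z)$. We say that $(\partial_t-\widetilde{\mathcal L})v\ge f$ at $(t,x)$ if

$$
\limsup\,\sup_z\,\bigl[(\partial_t-\widetilde{\mathcal L}_z)\phi-f\bigr]\ge0\quad\text{at }(t,x)
$$

for every smooth $\phi$ such that $\phi(t,x)=v(t,x)$ and $\phi\le v$ on $(t-\epsilon,t]\times B_2(x)$ for some $\epsilon>0$. If $u$ is a solution and $\psi$ is smooth, then

$$
(\partial_t-\widetilde{\mathcal L})u\ge\widetilde{\mathcal I}_zu\ge0,\qquad
(\partial_t-\widetilde{\mathcal L})(\psi-u)\ge(\partial_t-\widetilde{\mathcal L}_z)\psi-\widetilde{\mathcal I}_zu. \tag{2.1}
$$

For the first inequality, take $\epsilon\le1/2$ in Definition 2.1, and note that $\widetilde{\mathcal L}_z\phi_u\ge\widetilde{\mathcal L}_z\phi$ and $\widetilde{\mathcal I}_z\phi_u=\widetilde{\mathcal I}_zu$ in $Q$. The second follows in the same way, by touching $u$ from above with $\psi-\phi$.

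### 2.2. A growth lemma

We need a version of the Krylov–Safonov growth lemma for $\widetilde{\mathcal L}$. Related estimates are in [7, 20]. We derive it from results for local equations. Define

$$
\mathcal Fw:=\sup_{\Lambda^{-1}I\le a\le\Lambda I}\bigl(\partial_tw-a^{ij}\partial_{ij}w\bigr),\qquad
\mathcal Gw(t,x):=\sup_{y\ne0}\frac{|w(t,x+y)-w(t,x)-\langle y,\nabla w(t,x)\rangle|}{|y|^2}.
$$

Both operators are suprema of translation invariant linear operators.

Let $0<r,\rho\le1$, $M\ge1$, and $\phi(t,x)=w\bigl((t-t_0)/r^2,(x-x_0)/r\bigr)$. We split the jumps at $|y|=\rho$ and use $\nu_{t,x,z}(\{|y|>\rho\})\le\Lambda\rho^{-2}$. At points where $|b|+|c|\le M$, this gives

$$
r^2(\partial_t-\widetilde{\mathcal L}_z)\phi\;\le\;\mathcal Fw+\omega(\rho)\,\mathcal Gw+5\Lambda\rho^{-2}rM\,\sup\bigl(|w|+|\nabla w|\bigr). \tag{2.2}
$$

Let $p=d+3$ and $Q_1=(0,1)\times B_1$. Let $\mathscr W$ be the space of functions in the parabolic Sobolev space $W^{1,2}_p((0,3)\times\mathbb R^d)$ that vanish at $t=0$. Its elements are uniformly continuous and vanish at infinity, and $\sup(|w|+|\nabla w|)\le C\|w\|_{\mathscr W}$. We use two known facts.

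- **(K1)** For each $f\in L^p((0,3)\times\mathbb R^d)$ there is $w\in\mathscr W$ with $\mathcal Fw=f$ and $\|w\|_{\mathscr W}\le C\|f\|_{L^p}$. See [9, 13].
- **(K2)** Suppose $w\in\mathscr W$ is nonnegative and $\mathcal Fw\ge\mathbb 1_E$, where $E\subset Q_1$ and $|E|\ge\mu>0$. Then $w(2,\cdot)$ is bounded below on $\bar B_2$ by a positive constant depending only on $d$, $\Lambda$, and $\mu$. This is the lower bound for Green's functions of parabolic operators with measurable coefficients [14]; see also [16].

By Morrey's inequality, $(\mathcal Gw)^{d+1}$ is at most a constant times the spatial maximal function of $|D^2w|^{d+1}$. Therefore

$$
\|\mathcal Gw\|_{L^p}\le C\|w\|_{\mathscr W}. \tag{2.3}
$$

**Lemma 2.2.** *For each $\mu>0$ there are $\epsilon_0\in(0,1)$ and $R_0>2$, depending only on $d$, $\Lambda$, and $\mu$, with the following property. If $A\subset Q_1$ is open and $|A|\ge\mu$, then there are a compact set $A'\subset A$ and a smooth function $w$ on $[0,2]\times\mathbb R^d$ such that*

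$$
\mathcal Fw+\epsilon_0\,\mathcal Gw\le\tfrac14\mathbb 1_{A'}-\epsilon_0,\qquad w<\tfrac14,\qquad|w|+|\nabla w|\le1.
$$

*In addition, $w<0$ if $t=0$ or $|x|\ge R_0$, and $w(2,\cdot)\ge\epsilon_0$ on $\bar B_2$.*

*Proof.* Choose a compact $E\subset A$ with $|E|\ge\mu/2$, and solve $\mathcal Fw_0=\mathbb 1_E$ by (K1). Since $\partial_tw_0-\Delta w_0\le\mathcal Fw_0$, the maximum principle shows that $w_0$ lies between $0$ and the heat potential of $\mathbb 1_{Q_1}$. Together with (K2), this gives $\kappa_0\in(0,1)$ and $R_0$ such that

$$
w_0(2,\cdot)\ge5\kappa_0\ \text{ on }\bar B_2,\qquad w_0\le\kappa_0/2\ \text{ for }|x|\ge R_0.
$$

Solve successively $\mathcal Fw_{k+1}=-\epsilon\,\mathcal Gw_k$. By (K1) and (2.3), $\|w_{k+1}\|_{\mathscr W}\le C\epsilon\|w_k\|_{\mathscr W}$. For small $\epsilon=\epsilon(d,\Lambda,\mu)$, the series $\bar w=\sum_kw_k$ converges in $\mathscr W$, and $|\bar w-w_0|\le\kappa_0/4$. By subadditivity,

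$$
\mathcal F\bar w+\epsilon\,\mathcal G\bar w\le\sum_k\bigl(\mathcal Fw_k+\epsilon\,\mathcal Gw_k\bigr)=\mathbb 1_E\quad\text{a.e.}
$$

Extend $\bar w$ by zero to $t<0$. Let $\tilde w$ be its convolution with a mollifier supported in $(0,\eta)\times B_\eta$, so that $\tilde w(0,\cdot)=0$. For small $\eta$ we have $|\tilde w-\bar w|\le\kappa_0/4$. By convexity and translation invariance, we also have $\mathcal F\tilde w+\epsilon\,\mathcal G\tilde w\le\mathbb 1_{A'}$ for a compact $A'\subset A$. Moreover, $|\tilde w|+|\nabla\tilde w|\le C_0$ for some $C_0=C_0(d,\Lambda)\ge1$. The assertions now hold with

$$
w=\frac{\tilde w-2\kappa_0-\kappa_0t/2}{4C_0},\qquad\epsilon_0=\epsilon\wedge\frac{\kappa_0}{8C_0}.\qquad\square
$$

**Lemma 2.3.** *There are structural constants $\kappa,r_0\in(0,1/4]$ with the following property. Let $M\ge1$, $r\le r_0/M$, and $t_1=t_0+2r^2$, and suppose $|b|+|c|\le M$ on $B_1(x_0)$. Let $v$ be continuous and nonnegative on $[t_0,t_1]\times B_3(x_0)$, with*

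$$
(\partial_t-\widetilde{\mathcal L})v\ge-\kappa r^{-2}\quad\text{in }(t_0,t_1]\times B_1(x_0). \tag{2.4}
$$

*Set $Q=(t_0,t_0+r^2)\times B_r(x_0)$. Then each of the following implies $v(t_1,\cdot)\ge\kappa$ on $\bar B_{2r}(x_0)$:*

- *(i) $|\{v>1/4\}\cap Q|\ge|Q|/2$;*
- *(ii) $v(t_0,\cdot)\ge1$ on $B_r(x_0)$;*
- *(iii) $(\partial_t-\widetilde{\mathcal L})v\ge r^{-2}$ in $Q$.*

*Proof.* We identify sets with their images under the rescaling in (2.2).

In case (ii), first take $w=\zeta(x)-\frac14-C_1t$ for $0\le t\le1/(4C_1)$. By (2.2) with $\rho=1$, a structural choice of $C_1\ge1$ gives $r^2(\partial_t-\widetilde{\mathcal L}_z)\phi\le-1$. We have $\phi<v$ at time $t_0$ and outside $B_r(x_0)$. A first point of contact of $\phi$ and $v$ would contradict (2.4). Hence $v>1/2$ on the set corresponding to $(0,1/(4C_1))\times B_{1/2}$.

Thus, in cases (i) and (ii), the open set $A\subset Q_1$ corresponding to $\{v>1/4\}\cap Q$ has measure at least $\mu:=|B_{1/2}|/(4C_1)$. In case (iii), let $A=Q_1$.

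Now let $w$ be given by Lemma 2.2, and let $\phi$ be its rescaling. Choose $\rho$ with $\omega(\rho)\le\epsilon_0$, and then $r_0\le1/(2R_0)$ with $5\Lambda\rho^{-2}r_0\le\epsilon_0/2$. Set $\kappa=\epsilon_0/4$. By (2.2),

$$
r^2(\partial_t-\widetilde{\mathcal L}_z)\phi\le\tfrac14\mathbb 1_{A'}-2\kappa\quad\text{in }(t_0,t_1]\times B_1(x_0).
$$

A first point of contact of $\phi$ and $v$ must lie in $(t_0,t_1]\times B_{R_0r}(x_0)$. Since $A'$ is closed, (2.4) forces it to lie in $A'$. In cases (i) and (ii) this is impossible, because $\phi<1/4<v$ on $A'$. In case (iii) it contradicts the inequality assumed in $Q$. Therefore $\phi<v$, and the claim follows. $\square$

### 2.3. Propagation and interpolation

Let $u$ be a solution and $M\ge1$. By (2.1), Lemma 2.3 (ii), and homogeneity,

$$
m_{2r}(t+2r^2,x)\ge\kappa\,m_r(t,x)\qquad\text{if }r\le r_0/M\text{ and }|b|+|c|\le M\text{ on }B_1(x). \tag{2.5}
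$$

**Lemma 2.4.** *Let $0<t<s\le T$, $\delta=s-t$, and $\varrho\le r_0/M$. Suppose $|b|+|c|\le M$ within distance $2$ of the segment $[x,y]$. Then*

$$
m_\varrho(t,x)\le\exp\Bigl(C\Bigl(1+\frac\delta{\varrho^2}+\frac{1+|x-y|^2}\delta\Bigr)\Bigr)\,m(s,y).
$$

*Proof.* Fix $y'\in\bar B_1(y)$. Let $n$ be the least integer with $n\ge\delta/(2\varrho^2)+2|x-y'|^2/\delta$, and put $r=(\delta/2n)^{1/2}$. Then $r\le\varrho$ and $nr\ge|x-y'|$. By (2.5), in time $2r^2$ we can move the center of a ball of radius $r$ by any distance up to $r$, at the cost of a factor $\kappa$. After $n$ steps along $[x,y']$ we obtain $u(s,y')\ge\kappa^nm_r(t,x)\ge\kappa^nm_\varrho(t,x)$. $\square$

The next estimate substitutes for the local Harnack inequality. Its proof uses sliding paraboloids, as in [21].

**Lemma 2.5.** *There is a structural $\theta\in(0,1)$ with the following property. Let $u$ be a solution with $T=3$, and let $t_0\in(0,1]$ and $s\in[2,3]$. Suppose $|b|+|c|\le M$ on $B_4(x_0)$, and*

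$$
u+\widetilde{\mathcal I}_zu\le S\quad\text{on }[t_0/2,t_0]\times\bar B_4(x_0),\quad\text{for all }z.
$$

*Then*

$$
u(t_0,x_0)\le e^{CM^2}\,(S/t_0)^{1-\theta}\,m(s,x_0)^\theta. \tag{2.6}
$$

*Proof.* By translation and homogeneity we may assume $x_0=0$ and $u(t_0,0)=1$. Then $S\ge1$. Let

$$
\psi(t,x)=4S\bigl(|x|^2+(t_0-t)/t_0\bigr).
$$

The maximum $\ell$ of $u-\psi$ over $[t_0/2,t_0]\times\bar B_4$ belongs to $[1,S]$. At a maximizer $(t_1,x_1)$ we have $\psi<S$, so $|x_1|<1/2$ and $t_1>3t_0/4$.

The function $v=\ell+\psi-u$ is nonnegative on this cylinder and vanishes at $(t_1,x_1)$. By (2.1),

$$
(\partial_t-\widetilde{\mathcal L})v\ge-C_2MS/t_0\quad\text{in }(t_0/2,t_0]\times B_2
$$

for a structural $C_2$. Set

$$
r=\eta M^{-1}(t_0/S)^{1/2},\qquad\eta=r_0\wedge(\kappa/C_2)^{1/2}.
$$

Then $t_1-2r^2>t_0/2$, and $v$ satisfies (2.4) in $(t_1-2r^2,t_1]\times B_1(x_1)$.

Since $v(t_1,x_1)=0$, condition (i) of Lemma 2.3 must fail for $v$. Hence $v\le1/4$ on at least half of $(t_1-2r^2,t_1-r^2)\times B_r(x_1)$. On that set $u\ge3/4$, because $\ell+\psi\ge1$. Applying Lemma 2.3 (i) to $u$, we obtain $m_r(t_1,x_1)\ge\kappa$.

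Let $k\ge0$ be the largest integer with $\varrho:=2^kr\le r_0/M$, and put $\alpha_0=\log_2(1/\kappa)$. Using (2.5) $k$ times, we find $t_2\le t_1+\varrho^2\le5/4$ such that

$$
m_\varrho(t_2,x_1)\ge\kappa^{k+1}\ge\kappa\,r^{\alpha_0}.
$$

Since $\varrho>r_0/(2M)$, Lemma 2.4 gives $m_\varrho(t_2,x_1)\le e^{CM^2}m(s,0)$. Therefore

$$
1\le e^{CM^2}(S/t_0)^{\alpha_0/2}\,m(s,0).
$$

Raising this to the power $\theta=2/(2+\alpha_0)$ proves (2.6). $\square$

## 3. The Harnack inequality

### 3.1. Bounded coefficients

In this subsection constants may also depend on $\beta$. Under (H1), Lemma 2.4 with $\varrho=r_0/\Lambda$ yields

$$
m(t,x)\le\exp\Bigl(C\,\frac{1+|x-y|^2}{s-t}\Bigr)\,m(s,y),\qquad0<t<s\le3. \tag{3.1}
$$

For a rough kernel, the supersolution property gives no pointwise bound on the tail of $u$. It does give one on the tail of $m$.

**Lemma 3.1.** *Assume (H1) and (H2), and let $q=\beta/(\beta-2)$. Let $u$ be a solution with $T=3$, and let $0<s'<s\le3$. Then, for all $(t,x,z)$,*

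$$
\int_{|y|>1}m(s',x+y)\,\nu_{t,x,z}(dy)\le\exp\bigl(C(s-s')^{-q}\bigr)\,m(s,x). \tag{3.2}
$$

*Proof.* Let $\delta=s-s'$, $t_0=s'+\delta/3$, and $r=r_0\sqrt\delta/(3\Lambda)$. Then $r\le r_0/\Lambda$ and $2r^2\le\delta/3$. With $Q=(t_0,t_0+r^2)\times B_r(x)$, define

$$
h(y):=\min_{(t',x')\in\bar Q}u(t',x'+y),\qquad J:=\inf_{(t',x')\in Q,\;z'\in\mathcal Z}\widetilde{\mathcal I}_{z'}u(t',x').
$$

The function $h$ is continuous. For $(t',x')\in\bar Q$ we have $u(t',x'+y')\ge m(t',x+y')$. Hence (3.1) and Young's inequality give, for all $y$ and $y'$,

$$
m(s',x+y)\le\exp\Bigl(C\,\frac{1+|y-y'|^2}\delta\Bigr)h(y')\le\exp\bigl(C\delta^{-q}+|y-y'|^\beta\bigr)h(y').
$$

Thus $m(s',x+y)\le\exp(C\delta^{-q})h^\sharp(y)$.

For $(t',x')\in Q$ we also have $\int_{|y|>1}h\,d\nu_{t',x',z'}\le\widetilde{\mathcal I}_{z'}u(t',x')$. By (H2), the left side of (3.2) is therefore at most

$$
\exp(C\delta^{-q})\bigl(h(0)+J\bigr).
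$$

Now $u(t_0,\cdot)\ge h(0)$ on $B_r(x)$, and $(\partial_t-\widetilde{\mathcal L})u\ge J$ in $Q$. Parts (ii) and (iii) of Lemma 2.3, followed by Lemma 2.4, give

$$
\kappa\max\{h(0),r^2J\}\le m_r(t_0+2r^2,x)\le e^{C/\delta}m(s,x).
$$

Since $q>1$, this proves (3.2). $\square$

We say that $u$ has *admissible growth* if $u(t,x)\le\Psi(x)$ for a positive function $\Psi$ such that $\log\Psi$ is Lipschitz and $\widetilde{\mathcal I}_z\Psi/\Psi$ is bounded in $(t,x,z)$. Bounded functions have admissible growth. So do functions of order $|x|^n$, if the large jumps have uniformly bounded $n$th moments.

**Theorem 3.2.** *Let Assumption 1.1 and (H1) hold, and let $u$ be a nonnegative solution of (1.2) with admissible growth.*

*(a) Under (H2), for $0<t<s\le T$,*

$$
u(t,x)\le\exp\bigl(C(1+|x-y|^2)\bigr)\,u(s,y)\qquad\forall\,x,y\in\mathbb R^d,
$$

*where $C$ depends only on $d$, $\Lambda$, $\omega$, $\beta$, $t$, and $s$.*

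*(b) Under (H3), inequality (1.4) holds for all $0<t<s\le T$ and $x,y\in\mathbb R^d$, with a structural constant $C$.*

*In neither case does $C$ depend on $u$ or $\Psi$.*

*Proof.* **Step 1.** Suppose that $T=3$ and (H2) holds. We show that

$$
u(1,x)\le C\,m(3,x),\qquad C=C(d,\Lambda,\omega,\beta). \tag{3.3}
$$

For $\epsilon\in[0,1]$ let $m^\epsilon=m+\epsilon\Psi$. Let $2\le s'<s\le3$ and $|x-x_0|\le4$. We use Lemma 3.1 on the first half of $[s',s]$, together with (3.1) and the properties of $\Psi$, to obtain

$$
m^\epsilon(s',x)+\int_{|y|>1}m^\epsilon(s',x+y)\,\nu_{t,x,z}(dy)\le\exp\bigl(C_*(s-s')^{-q}\bigr)\,m^\epsilon(s,x_0). \tag{3.4}
$$

Here and below, $C_*$ may depend on $\Psi$ but not on $\epsilon$. When $\epsilon=0$, it can be chosen independently of $\Psi$.

Let $s_k=2+1/(k+1)$ for $k\ge0$, so that $s_k-s_{k+1}\ge(k+2)^{-2}$. Let $K_k$ be the least $K\ge1$ such that

$$
u(t,x)\le K\,m^\epsilon(s_k,x)\qquad\forall\,(t,x)\in[2^{-k},1]\times\mathbb R^d.
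$$

Suppose first that $\epsilon>0$. Then $K_k\le1/\epsilon$ for all $k$. Fix $(t_0,x_0)\in[2^{-k},1]\times\mathbb R^d$. By the definition of $K_{k+1}$ and (3.4), the hypothesis of Lemma 2.5 holds with

$$
S=K_{k+1}\exp\bigl(C_*(k+2)^{2q}\bigr)\,m^\epsilon(s_k,x_0).
$$

Applying that lemma with $s=s_k$, and using $m\le m^\epsilon$, we obtain

$$
\log K_k\le(1-\theta)\log K_{k+1}+C_*(k+2)^{2q}. \tag{3.5}
$$

Since $(1-\theta)^n\log K_n\to0$, iteration gives

$$
\log K_k\le C_*\sum_{n\ge0}(1-\theta)^n(k+n+2)^{2q}\le C_*(k+2)^{2q}. \tag{3.6}
$$

Letting $\epsilon\searrow0$ shows that the bound (3.6) also holds for $\epsilon=0$. In particular, $(1-\theta)^n\log K_n\to0$ in that case too. We may therefore repeat (3.5)–(3.6) with $\epsilon=0$, now with constants independent of $\Psi$. The case $k=0$ is (3.3).

**Step 2.** Let $0<r\le1$, $r^2\le t$, and $t+2r^2\le T$. The function $\hat u(\tau,x)=u(t-r^2+r^2\tau,rx)$ is a solution on $(0,3]\times\mathbb R^d$ for the rescaled operators. Their kernels and lower order coefficients are

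$$
\hat\nu(A)=r^2\nu(rA),\qquad\hat b=r\Bigl(b-\int_{r<|y|\le1}y\,\nu(dy)\Bigr),\qquad\hat c=r^2c.
$$

Assumption 1.1 holds with the same $\Lambda$ and $\omega$, and (H1) holds with $2\Lambda$. The function $\Psi(r\,\cdot)$ shows that $\hat u$ has admissible growth.

If (H3) holds, then it holds for $\hat\nu$, with $g(rx,\xi)/r$ and $r^2\Pi$ in place of $g$ and $\Pi$. By Example 1.2, $\hat\nu$ then satisfies (H2) with exponent $3$ and a constant depending only on $\Lambda$.

If only (H2) holds, then $\hat\nu$ satisfies (H2) with exponent $\hat\beta=(2+\beta)/2$ and a constant that also depends on $r$. This follows from $|y/r|^{\hat\beta}\le|y|^\beta+C_r$. For the additional jumps $r<|y|\le1$, we use $h^\sharp(y)\le e\,h(0)$ and $r^2\nu(\{|y|>r\})\le\Lambda$.

Step 1 applied to $\hat u$ gives

$$
u(t,x)\le C\,m_r(t+2r^2,x), \tag{3.7}
$$

where $C$ is structural under (H3).

For part (a), take $r^2=\min\{t,(s-t)/3,(r_0/\Lambda)^2\}$ in (3.7) and apply Lemma 2.4.

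For part (b), let $n$ be the least integer with

$$
n\ge\frac{s-t}{2(t\wedge1)}+\frac{2|x-y|^2}{s-t}.
$$

With $r^2=(s-t)/(2n)$ we have $r^2\le t\wedge1$ and $nr\ge|x-y|$. Applying (3.7) $n$ times along $[x,y]$ gives (1.4). $\square$

The iteration in Step 1 is in the spirit of Domar's argument for subharmonic functions [8].

**Corollary 3.3.** *Assume (H1) and (H2). Let $F\ge0$ be a constant, and let $u=u(x)\ge0$ be continuous with admissible growth. Suppose that $\inf_z\mathcal A_zu\le F$ and $\sup_z\mathcal A_zu\ge-F$ in $\mathbb R^d$, in the viscosity sense. Then*

$$
u(x)\le Ce^{C|x-y|}\bigl(u(y)+F\bigr)\qquad\forall\,x,y\in\mathbb R^d,
$$

*with $C=C(d,\Lambda,\omega,\beta)$.*

*Proof.* The function $u+F$ is a stationary solution of (1.2) for the family of operators obtained by replacing $c$ with $\pm(\Lambda+1)$. Apply (3.3) along a chain of unit steps. $\square$

### 3.2. Unbounded coefficients

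When the jumps have light tails, (H1) can be relaxed.

**Theorem 3.4.** *Let Assumption 1.1 hold, and let $u$ be a nonnegative solution of (1.2) with $T=3$. Suppose that one of the following holds for some constants $\Lambda_1$, $\Lambda_2$, and $N$.*

*(a) All the measures $\nu_{t,x,z}$ are supported in $\bar B_{R_\circ}$, and*

$$
|b|+|c|\le\Lambda_1e^{\epsilon|x|/4},\qquad u\le N\exp\bigl(e^{\epsilon|x|}\bigr),\qquad\text{where }\epsilon:=\frac{\log(1+\theta)}{R_\circ+4}.
$$

*(b) For a sufficiently large $\gamma=\gamma(d,\Lambda,\omega,\Lambda_1)$,*

$$
|b|+|c|\le\Lambda_1(1+|x|),\qquad\int_{|y|>1}e^{\gamma|y|^2}\nu_{t,x,z}(dy)\le\Lambda_2,\qquad u\le Ne^{|x|^2}.
$$

*Then, for every $R>0$,*

$$
\sup_{B_R}u(1,\cdot)\le C_R\,\inf_{B_R}u(3,\cdot).
$$

*The constant depends only on $R$, $d$, $\Lambda$, $\omega$, $\Lambda_1$, and on $R_\circ$ or $\Lambda_2$. It does not depend on $N$.*

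*Proof.* Let $M(x)=1+\sup_{B_{|x|+4}}(|b|+|c|)$ and $m_*=m(5/2,0)$. We apply Lemma 2.5 with $s=2$, and then Lemma 2.4 from $(2,x_0)$ to $(5/2,0)$. For a structural $C_3$, and $S$ as in Lemma 2.5, this gives

$$
u(t_0,x_0)\le\exp\bigl(C_3(M(x_0)^2+|x_0|^2)\bigr)\,(S/t_0)^{1-\theta}\,m_*^\theta. \tag{3.8}
$$

We choose a weight $\Phi$ such that $u\le Ne^\Phi$ and, for all $x_0$,

$$
C_3\bigl(M(x_0)^2+|x_0|^2\bigr)\le\theta^2\Phi(x_0)+C,\qquad
e^\Phi+\widetilde{\mathcal I}_ze^\Phi\le Ce^{(1+\theta)\Phi(x_0)}\ \text{ on }\bar B_4(x_0). \tag{3.9}
$$

In case (a), take $\Phi(x)=e^{\epsilon|x|}$, and note that $\Phi\le(1+\theta)\Phi(x_0)$ on $\bar B_{R_\circ+4}(x_0)$.

In case (b), take $\Phi(x)=A|x|^2$, with $A\ge1$ large enough for the first inequality. The second then holds if $\gamma\ge2A(1+\theta^{-1})$, because

$$
|x+y|^2\le(1+\theta)|x_0|^2+(1+\theta^{-1})(32+2|y|^2)\quad\text{for }x\in\bar B_4(x_0).
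$$

Let $K_k\le N$ be the supremum of $ue^{-\Phi}$ over $[2^{-k},1]\times\mathbb R^d$. For $t_0\in[2^{-k},1]$ we may take $S=CK_{k+1}e^{(1+\theta)\Phi(x_0)}$ in (3.8). Since $(1+\theta)(1-\theta)+\theta^2=1$, we obtain from (3.9) that

$$
K_k\le C\,2^k\,K_{k+1}^{1-\theta}\,m_*^\theta.
$$

The sequence $K_k$ is bounded, so iteration yields $K_0\le Cm_*$, with $C$ independent of $N$. Finally, $m_*\le C_R\inf_{B_R}u(3,\cdot)$ by Lemma 2.4. $\square$

### 3.3. Sharpness of the hypotheses

The first example shows that $\beta=2$ cannot be allowed in (H2). It also shows that no single $\gamma$ in Theorem 3.4 (b) works for all ellipticity constants.

**Example 3.5.** Let $d\ge2$ and $\gamma\ge1$, and fix $0<\alpha<1/(12\gamma)$. For $R>3$ and $0<\eta<1/2$, set $\lambda=e^{-\gamma R^2}$ and $\zeta_\eta=\zeta(\cdot/\eta)$. Take

$$
a=\alpha I,\qquad b=0,\qquad c=0,\qquad\nu_x=\lambda\,\zeta_\eta(x)\,\delta_{Re_1}.
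$$

Then $\int e^{\gamma|y|^2}\nu_x(dy)\le1$. Hence the inequality in (H2) holds with $\beta=2$, uniformly in $R$ and $\eta$.

Let $u$ be the bounded classical solution with initial value $\zeta(\cdot-Re_1)$. Then $0\le u\le1$, and

$$
-u+\lambda\zeta_\eta\,u(t,\cdot+Re_1)\;\le\;\partial_tu-\alpha\Delta u\;\le\;\lambda\zeta_\eta.
$$

In particular, $u$ is bounded below on $[0,1]\times B_{1/2}(Re_1)$ by a positive constant independent of $R$ and $\eta$. Let $\Gamma_s$ be the heat kernel of $\alpha\Delta$. Duhamel's formula gives

$$
u(1,0)\ge c_1\lambda\int_0^1(\Gamma_s*\zeta_\eta)(0)\,ds,\qquad u(3,-e_1)\le C\bigl(e^{-R^2/(12\alpha)}+\lambda\eta^d\bigr).
$$

Therefore

$$
\liminf_{R\to\infty}\frac{u(1,0)}{u(3,-e_1)}\ge c_2\,\eta^{-d}\int_0^1(\Gamma_s*\zeta_\eta)(0)\,ds.
$$

Since $\int_0^1s^{-d/2}\,ds=\infty$, Fatou's lemma shows that the right side tends to infinity as $\eta\searrow0$.

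The second example shows that a growth restriction is necessary, and that the doubly exponential order in Theorem 3.4 (a) is the right one.

**Example 3.6.** Let $d\ge3$, and let $G$ be the decaying fundamental solution of $1-\Delta$. Given $\eta_0\in(0,1/2)$, define

$$
\eta_{k+1}=\eta_k^{d/(d-2)},\qquad x_k=2ke_1,\qquad f_k=\eta_k^{-d}\zeta\Bigl(\frac{\cdot-x_k}{\eta_k}\Bigr),\qquad u=\sum_{k\ge0}G*f_k.
$$

Since $G$ decays exponentially, $u$ is smooth and positive. With constants independent of $\eta_0$, we have $u(x_k)\ge c_1\eta_k^{2-d}$, $u\le C\eta_k^{2-d}$ on $B_1(x_k)$, and $u\le C$ outside these balls.

As $\eta_{k+1}^{2-d}=\eta_k^{-d}$, the function $\lambda=\sum_kf_k/u(x_{k+1})$ is bounded by $1/c_1$. Let $\nu_x=\lambda(x)\delta_{x_{k+1}-x}$ for $x\in B_{\eta_k}(x_k)$, and $\nu_x=0$ elsewhere. All jumps have length between $1$ and $3$, and

$$
\Delta u+(\lambda-1)u+\int\bigl(u(x+y)-u(x)\bigr)\,\nu_x(dy)=0\quad\text{in }\mathbb R^d.
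$$

The bounds on the coefficients do not depend on $\eta_0$. Moreover, $\log(1/\eta_k)\le3^k\log(1/\eta_0)$, so $u\le N\exp(e^{|x|})$ for some $N=N(\eta_0)$. However, $u(0)/u(e_1)\to\infty$ as $\eta_0\searrow0$.

## 4. Applications to jump diffusions

In this section $\mathcal A$ is a single operator of the form (1.1), with Borel coefficients that do not depend on $t$. An example is a controlled generator under a stationary Markov control.

### 4.1. Transition probabilities

Let $c=0$. Let $X$ be a conservative strong Markov process with càdlàg paths that solves the martingale problem for $\mathcal A$. Denote its transition function by $P_t$. We assume the Feller property, in the form that $P_tf(x)$ is continuous on $(0,\infty)\times\mathbb R^d$ for $f\in C_c(\mathbb R^d)$.

**Theorem 4.1.** *Assume (H1) and (H2), or the conditions on $b$ and $\nu$ in either part of Theorem 3.4. Then, for every $R>0$,*

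$$
P_1(x,A)\le C_R\,P_3(y,A)\qquad\text{for all }x,y\in B_R\text{ and all Borel sets }A. \tag{4.1}
$$

*Under (H1) and (H3), the function $u(t,x)=P_t(x,A)$ satisfies (1.4). The constants depend on $\mathcal A$ only through the bounds in the hypotheses.*

*Proof.* By Theorems 3.2 and 3.4 and the regularity of Borel measures, it suffices to show that $u=P_tf$ is a solution for nonnegative $f\in C_c(\mathbb R^d)$.

Let $Q$ and $\phi\le u$ be as in Definition 2.1. For $\delta<\epsilon/2$, let $\tau$ be the minimum of $\delta$ and the exit time from $B_\delta(x)$. Dynkin's formula gives

$$
\mathbb E_x\bigl[\phi_u(t-\tau,X_\tau)\bigr]=\phi(t,x)-\mathbb E_x\int_0^\tau(\partial_t-\mathcal A)\phi_u(t-s,X_s)\,ds.
$$

The formula applies because, on $[t-\delta,t]\times\mathbb R^d$, the function $\phi_u$ is a bounded pointwise limit of smooth functions that agree with $\phi$ on $[t-\delta,t]\times B_{\epsilon/2}(x)$.

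The left side is at most $\mathbb E_x[u(t-\tau,X_\tau)]=u(t,x)=\phi(t,x)$. So the expected integral is nonnegative. Since $\tau>0$ a.s., letting $\delta\searrow0$ gives the first inequality in Definition 2.1. The second is proved in the same way. $\square$

### 4.2. A model with additive Lévy noise

The queueing limits in [2, 3] combine a drift of linear growth with jumps that may have heavy tails. They have the form

$$
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+dL_t, \tag{4.2}
$$

where $L$ is a Lévy process independent of the Wiener process $W$. Here a separate argument is available, by conditioning on $L$. This device has been used for Schauder and Sobolev estimates in [15], and for Wang's inequality in [22].

**Theorem 4.2.** *Let $\sigma$ be Lipschitz, with $a=\frac12\sigma\sigma^{\mathsf T}$ satisfying Assumption 1.1 (a). Let $b=b_0+b_1$, where $b_0$ is globally Lipschitz and $b_1$ is bounded and Borel. Then the solution of (4.2) satisfies (4.1), for every Lévy process $L$.*

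*Proof.* Fix a càdlàg path $\ell$ with $\ell_0=0$. Let $X^\ell$ solve (4.2) with $\ell$ in place of $L$. Let $\xi$ solve

$$
\xi_t=\int_0^tb_0(\xi_s)\,ds+\ell_t,
$$

and set $\xi_t=0$ for $t<0$.

The process $Y=X^\ell-\xi$ is a continuous diffusion with matrix $a(y+\xi_t)$ and drift $b(y+\xi_t)-b_0(\xi_t)$. This drift is bounded by $C(1+|y|)$, uniformly in $\ell$. The equation for $Y$ has a unique strong solution [11]. Conditionally on $L=\ell$, the process $X$ has the law of $X^\ell$.

For nonnegative $f\in C_c^\infty(\mathbb R^d)$, the function $U(t,y)=\mathbb E[f(Y_3+\xi_3)\mid Y_t=y]$ is a nonnegative strong solution of the backward equation of $Y$ for $t<3$. By the Krylov–Safonov theorem [16],

$$
U(2,y')\le C_R\,U(0,y)\qquad\forall\,y,y'\in B_{2R},
$$

with $C_R$ independent of $\ell$. Hence, for $x,y\in B_R$,

$$
\mathbb 1_{\{|\xi_2|\le R\}}\;\mathbb E\bigl[f(X_3^\ell)\mid X_2^\ell=x\bigr]\le C_R\,\mathbb E\bigl[f(X_3^\ell)\mid X_0^\ell=y\bigr].
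$$

The indicator depends only on $\ell$ up to time $2$. The expectation on the left depends only on the increments of $\ell$ after time $2$. Integrating with respect to the law of $L$, we obtain

$$
\mathbb P(|\xi_2|\le R)\,P_1f(x)\le C_R\,P_3f(y).
$$

The probability is positive for all large $R$, and (4.1) follows. $\square$

In the network models of [3], the drift is globally Lipschitz for each fixed value of the control. Theorem 4.2 therefore applies under every stationary Markov control that is constant outside a compact set.

### 4.3. Mean hitting times

As noted in [2], Has'minskiĭ's proof that mean hitting times are locally bounded depends on the Harnack inequality. Inequality (4.1) is enough to recover this conclusion. Let $\breve\tau$ be the first hitting time of a ball $B$.

**Corollary 4.3.** *In the setting of Theorem 4.1 or Theorem 4.2, suppose that $X$ has an invariant probability measure $\mu$. Let $B\subset B_R$ with $\mu(B)>0$, and let $x\in B_R$. Then*

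$$
P_t(x,\cdot)\le\frac{C_R}{\mu(B)}\,\mu\quad\forall\,t\ge1,\qquad\mathbb E_x[\breve\tau]\le1+\frac{3C_R}{\mu(B)}.
$$

*Proof.* Integrating (4.1) over $y\in B$ with respect to $\mu$ gives the first bound for $t=1$. It extends to $t>1$ by invariance.

Let $H(y)$ be the mean of $\min\{n\ge0:X_{3n}\in B\}$ under $\mathbb P_y$. Kac's inequality for the chain $(X_{3n})$ gives $\int_BP_3H\,d\mu\le1$. Therefore

$$
\mathbb E_x[\breve\tau]\le1+3P_1H(x)\le1+\frac{3C_R}{\mu(B)}\int_BP_3H\,d\mu\le1+\frac{3C_R}{\mu(B)}.\qquad\square
$$

### 4.4. The principal eigenvalue

Suppose now that $a$ is continuous, and that the measures $\nu_x$ have bounded total mass and are supported in a fixed ball. We allow $c\ne0$. By Bony's maximum principle [5], a nonnegative function $u\in W^{2,p}_{\rm loc}(\mathbb R^d)$, $p>d$, with $\mathcal Au=0$ a.e. is a stationary solution in the sense of Definition 2.1.

Define

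$$
\lambda_1:=\sup\bigl\{\lambda:\ \mathcal A\phi+\lambda\phi\le0\text{ in }\mathbb R^d\text{ for some positive }\phi\in W^{2,d}_{\rm loc}(\mathbb R^d)\bigr\}.
$$

Let $\lambda(B_R)$ be the Dirichlet principal eigenvalue in $B_R$. It is nonincreasing in $R$ and in $c$. It has a continuous eigenfunction in $W^{2,p}_{\rm loc}(B_R)$ that is positive in $B_R$ and zero outside [1, Theorem A.1].

Questions Q1 and Q2 in [1] ask whether $\lambda(B_R)\to\lambda_1$, and whether $\lambda_1$ has a positive eigenfunction. For general kernels of bounded range, they are answered in [1, Theorem 2.4] only when $\nu_x(\mathbb R^d)$ decays at infinity. The answer to Q2 there also requires a spectral condition at infinity. Neither restriction is needed.

**Theorem 4.4.** *In the setting of this subsection, suppose that $|b|+|c|=O(e^{\epsilon|x|})$ for every $\epsilon>0$. Then $\lambda(B_R)\to\lambda_1$ as $R\to\infty$. If $\lambda_1>-\infty$, there is a positive $\psi\in W^{2,p}_{\rm loc}(\mathbb R^d)$, $p>d$, such that $\mathcal A\psi+\lambda_1\psi=0$ in $\mathbb R^d$.*

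*Proof.* The limit $\hat\lambda$ of $\lambda(B_R)$ is at least $\lambda_1$, so we may assume that it is finite. Let $\mathcal A^n$ be obtained from $\mathcal A$ by replacing $c$ outside $B_n$ with $c\wedge(-\lambda(B_1)-1)$.

For $R>n$, the Dirichlet principal eigenvalue of $\mathcal A^n$ in $B_R$ lies in $[\hat\lambda,\lambda(B_n)]$ by monotonicity. Normalize its eigenfunction to have maximum $1$. Outside $\bar B_n$, the sum of the potential and the eigenvalue is at most $-1$. By Bony's principle, the maximum is therefore attained in $\bar B_n$.

We let $R\to\infty$ along a subsequence, using interior $W^{2,p}$ estimates. This gives $\lambda^n\in[\hat\lambda,\lambda(B_n)]$ and a bounded, nonnegative, nonzero function $\psi_n$ with

$$
\mathcal A^n\psi_n+\lambda^n\psi_n=0\quad\text{in }\mathbb R^d.
$$

Theorem 3.4 (a) applies to these equations with constants independent of $n$. Hence $\psi_n>0$, and the functions $\psi_n/\psi_n(0)$ are locally bounded above and away from zero, uniformly in $n$. Since the jumps have bounded range, they are also locally bounded in $W^{2,p}$.

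A subsequence converges to a positive solution of $\mathcal A\psi+\hat\lambda\psi=0$ in $\mathbb R^d$. Thus $\hat\lambda\le\lambda_1$, and both assertions follow. $\square$

## 5. Concluding remarks

The counterexample in [2] places a high, narrow peak of the solution in a region that the jumps reach and where the equation is not imposed. If the equation holds everywhere, such a peak must be sustained by a much higher one, and so on. For jumps of bounded range this forces doubly exponential growth. Theorem 3.4 makes this precise, and Example 3.6 shows that such a chain of peaks can occur.

We have not treated pure jump operators. Apart from the additive model of Theorem 4.2, we have also not treated heavy tails together with an unbounded drift. Ellipticity enters the proof of Theorem 3.2 through Lemma 2.3, so the method should be useful for other operators that have a growth lemma but no local Harnack inequality.

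## References

1. A. Arapostathis, A. Biswas, and P. Roychowdhury, *Generalized principal eigenvalues on $\mathbb R^d$ of second order elliptic operators with rough nonlocal kernels*, arXiv:2010.12952.
2. A. Arapostathis, L. Caffarelli, G. Pang, and Y. Zheng, *Ergodic control of a class of jump diffusions with finite Lévy measures and rough kernels*, SIAM J. Control Optim., 57 (2019), pp. 1516–1540.
3. A. Arapostathis, G. Pang, and Y. Zheng, *Ergodic control of diffusions with compound Poisson jumps under a general structural hypothesis*, arXiv:1908.01068.
4. R. F. Bass and Z.-Q. Chen, *Regularity of harmonic functions for a class of singular stable-like processes*, Math. Z., 266 (2010).
5. J.-M. Bony, *Principe du maximum dans les espaces de Sobolev*, C. R. Acad. Sci. Paris, 265 (1967).
6. L. Caffarelli and L. Silvestre, *Regularity theory for fully nonlinear integro-differential equations*, Comm. Pure Appl. Math., 62 (2009).
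7. Z.-Q. Chen and X. Meng, *Harnack inequalities and Hölder regularities for non-local operators with diffusive components*, arXiv:2612.12972.
8. Y. Domar, *On the existence of a largest subharmonic minorant of a given function*, Ark. Mat., 3 (1957).
9. H. Dong, N. V. Krylov, and X. Li, *On fully nonlinear elliptic and parabolic equations with VMO coefficients in domains*, St. Petersburg Math. J., 24 (2013); arXiv:1008.3374.
10. M. Foondun, *Harmonic functions for a class of integro-differential operators*, Potential Anal., 31 (2009).
11. I. Gyöngy and N. Krylov, *Existence of strong solutions for Itô's stochastic equations via approximations*, Probab. Theory Related Fields, 105 (1996).
12. R. Z. Has'minskiĭ, *Stochastic Stability of Differential Equations*, Sijthoff & Noordhoff, 1980.
13. N. V. Krylov, *On Bellman's equations with VMO coefficients*, Methods Appl. Anal., 17 (2010); arXiv:0912.4987.
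14. N. V. Krylov, *Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients*, Discrete Contin. Dyn. Syst. Ser. B, 17 (2012); arXiv:1201.4573.
15. N. V. Krylov and E. Priola, *Poisson stochastic process and basic Schauder and Sobolev estimates in the theory of parabolic equations*, Arch. Ration. Mech. Anal., 225 (2017).
16. N. V. Krylov and M. V. Safonov, *A certain property of solutions of parabolic equations with measurable coefficients*, Izv. Akad. Nauk SSSR Ser. Mat., 44 (1980).
17. H. Li, D. Luo, and J. Wang, *Harnack inequalities for SDEs with multiplicative noise and non-regular drift*, arXiv:1310.4382.
18. A. Loher, *Semi-local behaviour of non-local hypoelliptic equations: divergence form*, preprint, 2024.
19. J. Moser, *A Harnack inequality for parabolic differential equations*, Comm. Pure Appl. Math., 17 (1964).
20. C. Mou, *Existence of $C^\alpha$ solutions to integro-PDEs*, arXiv:1801.01028.
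21. O. Savin, *Small perturbation solutions for elliptic equations*, Comm. Partial Differential Equations, 32 (2007).
22. F.-Y. Wang and J. Wang, *Harnack inequalities for stochastic equations driven by Lévy noise*, arXiv:1212.0405.
23. F. Weber and R. Zacher, *Li–Yau inequalities for general non-local diffusion equations via reduction to the heat kernel*, arXiv:2012.12974.
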